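# NEARLY IDENTICAL TARGETS, DIFFERENT SAMPLING COSTS: PRECISION AND RANK OF A SMALL RESCALING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear map arbitrarily close to the identity can change the cost of score-based sampling by any fixed power of the dimension, once the scores are precise enough. We work with normalized smoothed scores observed at one shared scale, in Gaussian noise of precision $B$. The map stretches $r\le d/2-1$ of the $d$ coordinates by $1+\varepsilon$, so it preserves the statistical experiment. Fix $1\le k\le r$, and let $\sqrt B$ lie between $\varepsilon^{-k}$ and $\varepsilon^{-k-1}$, with polynomial margins. We show that the largest possible cost ratio is $\Theta_k(r^k)$. The upper bound covers regular families whose cheaper version costs at most $d$ calls, and allows constant slack in accuracy. The lower bound holds at equal accuracy and constant capacity, and the stretched family needs one call. Its parameter is stored in the trace of a matrix of order $\binom rk$. Scores of the original family reveal only matrix–vector products, whereas one score of the stretched family reveals the trace. At precision $B\gtrsim d^5/\varepsilon^2$, a ratio of $\Omega(\sqrt{d/\log B})$ persists for Gaussian-smoothed targets with second moment $O(d)$.

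## 1 INTRODUCTION

Data are usually rescaled before a diffusion model is trained. Rescaling loses no information, but it changes the shape of the smoothing noise relative to the data. How much can the optimal number of score evaluations depend on this choice of units?

Anonymous (2026) showed that the dependence is real. That paper constructs Blackwell-equivalent families with $m$ hidden signs whose costs, at precision $m^3$, differ by a factor of order $\sqrt{\log m}$. The equivalence multiplies coordinates by exponentially large factors, which moves information between distant smoothing scales. Such maps easily give larger ratios: sending all the radii of that construction to one makes a single call sufficient. We study maps near the identity, which leave the information at every scale almost unchanged.

We keep the same oracle. Let $s_{\theta,\sigma}$ be the score of $P_\theta*\mathcal N(0,\sigma^2I_d)$. A call chooses a point $y$ and a scale $\sigma>0$, and returns

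$$Y=\sigma s_{\theta,\sigma}(y)+B^{-1/2}G,\qquad G\sim\mathcal N(0,I_d),\tag{1}$$

with fresh noise each time. We compare a family $P$ with its image $AP$ under

$$A=\operatorname{diag}\big((1+\varepsilon)I_r,\ I_{d-r}\big),\qquad 0<\varepsilon\le1.\tag{2}$$

We prove three results, the first two for $1\le k\le r\le d/2-1$.

- Theorem 1 shows that the largest cost ratio is $\Theta_k(r^k)$ when the precision resolves $\varepsilon^k$ but not $\varepsilon^{k+1}$, with polynomial margins. It concerns regular families with stretched cost at most $d$, and compares errors $1/4$ and $1/8$.
- Theorem 2 gives a family of capacity at most one that needs $\binom rk/20$ calls, while its image needs one. This holds whenever $\sqrt B\gtrsim\binom rk(12/\varepsilon)^k$. At $B=d^3$, a stretch by $1+O(d^{-1/2})$ gives a ratio of $\Omega(d)$.
- Theorem 3 gives a ratio of $\Omega(\sqrt{d/\log B})$ for targets with constant Gaussian smoothing and second moment $O(d)$, provided $B\gtrsim d^5/\varepsilon^2$.

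Both sides of Theorem 1 come from one expansion. At order $\varepsilon^k$, the stretched oracle applies the $k$th power of the Laplacian in the first $r$ coordinates. Finite differences compute this operator with $O_k(r^k)$ ordinary calls. For a suitable trigonometric polynomial, the same operator computes the trace of a matrix of order $\binom rk$, and no adaptive method is substantially faster.

## 2 Model and optimal cost ratio

A family $P=\{P_\theta\}$ comes with a prior, and the protocol knows both. The protocol makes adaptive calls to (1), stops at a random time, and outputs a point. Its cost is the expected number of calls. Its error is the prior average of the TV distance between its output law and $P_\theta$. Write $T^*(P,\delta)$ for the infimum cost at error at most $\delta$. Calls of lower precision can be simulated by adding noise, so we use precision $B$ throughout.

The families $P$ and $AP$ are Blackwell equivalent because $A$ is invertible. Their smoothed versions are also nearly equivalent. Indeed, $A^{-1}$ maps $(AP_\theta)*\mathcal N(0,\sigma^2I)$ to $P_\theta*\mathcal N(0,\sigma^2A^{-2})$, and Pinsker's inequality applied to the two noise laws gives

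$$\mathrm{TV}\big(P_\theta*\mathcal N(0,\sigma^2A^{-2}),\ P_\theta*\mathcal N(0,\sigma^2I)\big)\le\varepsilon\sqrt r\qquad\text{for all }\theta,\sigma.\tag{3}$$

Let $\phi$ be the standard Gaussian density and $Z$ a standard Gaussian vector. For a density $\phi F$, put $F_\lambda(z)=\mathbb EF(z+\lambda Z)$. For $L\ge1$, call a family **$L$-regular** if every member satisfies

$$\lambda\,|\nabla\log F_\lambda(z)|\le L\qquad(z\in\mathbb R^d,\ 0<\lambda<1).\tag{4}$$

By Appendix A, this says that the normalized score is within $L/\sqrt{1+\sigma^2}$ of that of $\phi$. The Fourier family of Anonymous (2026) is $2$-regular. A mixture of unit Gaussians with means of norm at most $L$ is $L$-regular.

Let $\mathcal G=\mathcal G(d,r,\varepsilon,B,L)$ be the least number such that

$$T^*(P,1/4)\le\mathcal G\;T^*(AP,1/8)$$

for every $L$-regular family on $\mathbb R^d$ with $T^*(AP,1/8)\le d$. We bound the latter cost because repeated calls accumulate precision beyond $B$.

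**Theorem 1 (Largest cost ratio under a small rescaling).** *For every integer $k\ge1$ there is a constant $C_k$ with the following property. Let $L\ge1$, $r\ge k$ and $d\ge2r+2$, and suppose that*

$$(dL)^{C_k}\,\varepsilon^{-k}\le\sqrt B\le(dL)^{-C_k}\,\varepsilon^{-k-1}.\tag{5}$$

*Then*

$$\frac1{20}\binom rk\le\mathcal G\le C_k\binom rk.$$

For example, take $\sqrt B=\varepsilon^{-\beta}$ with a noninteger $\beta\in(1,r+1)$. For all sufficiently small $\varepsilon$, the largest ratio is $\Theta_\beta(r^{\lfloor\beta\rfloor})$. Each further order of $\varepsilon$ that the oracle resolves multiplies it by about $r$.

The construction behind the lower bound is uniform in $k$, and it needs no upper limit on the precision.

**Theorem 2 (Constant capacity and one-call sampling after rescaling).** *For $0<\delta\le1/4$ there is a constant $K_\delta\ge1$ with the following property. Let $1\le k\le r$ and $d\ge2r+2$, and suppose that*

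$$\sqrt B\ge K_\delta\binom rk\Big(\frac{12}\varepsilon\Big)^k.$$

*Then there is a $1$-regular family $P$ on $\mathbb R^d$, depending on $B$, with capacity at most one nat and*

$$T^*(P,1/4)\ge\frac1{20}\binom rk,\qquad T^*(AP,\delta)\le1.$$

Here capacity is the supremum over priors of the mutual information between the parameter and one sample. With $r=\lfloor d/2\rfloor-1$, fixed $\delta$, and $d$ large, the theorem gives the following ratios at equal accuracy. The constant $C$ depends on $\delta$.

| Order $k$ | Stretch $\varepsilon$ | Precision $B$ | Cost ratio |
|---|---|---|---|
| $1$ | $C/\sqrt d$ | $d^3$ | $\Omega(d)$ |
| fixed | $1/d$ | $d^{4k+1}$ | $\Omega_k(d^k)$ |
| $\lfloor r/2\rfloor$ | any | $(C/\varepsilon)^d$ | $2^{\Omega(d)}$ |

In the second row, (3) shows that the two smoothed experiments are within $d^{-1/2}$ of each other at every scale.

## 3 Hidden traces and query lower bounds

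We attach a nearly Gaussian factor to a family that is expensive to sample. This factor records the parameter in a form that the original oracle cannot read quickly.

**A matrix in a trigonometric polynomial.** Fix $1\le k\le r$, $m\ge1$ and $0<\delta\le1/4$, and put $N=\binom rk$. Use coordinates $(x,x',w)\in\mathbb R^r\times\mathbb R^r\times\mathbb R^m$, where $A$ stretches $x$. Set

$$a=\frac{x+x'}{\sqrt2},\qquad b=\frac{x-x'}{\sqrt2},\qquad u(a)=\Big(\prod_{i\in S}\sin a_i\Big)_{S\subseteq[r],\,|S|=k}\in\mathbb R^N.$$

Let $W_1,\dots,W_m$ be independent standard Gaussian elements of the space of traceless real $N\times N$ matrices. Condition them on the operator-norm event

$$\sum_l\|W_l\|\le400m\sqrt N.\tag{6}$$

A matrix with independent standard Gaussian entries has expected norm at most $2\sqrt N$, and removing its trace at most doubles the norm. Thus (6) has probability at least $0.99$.

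For $\theta\in\{\pm1\}^m$, define

$$M_l=W_l+\frac{\theta_l\tau}NI_N,\qquad \tau=\frac1{50}\sqrt{\frac Nm},\qquad \mu=\frac{\delta}{401\,mN^{3/2}},$$

$$h(x,x',w)=\mu\sum_{l=1}^m\sin(w_l)\,u(a)^{\mathsf T}M_l\,u(b).\tag{7}$$

Since $|u|^2\le N$, we have $|h|\le\delta$. The function $h$ is odd in $w$, so $R_{\theta,W}=\phi\,(1+h)$ is a probability density. The matrices $W$ are part of the hidden parameter, and are independent of $\theta$ under the prior.

**What each oracle reveals.** Every frequency of $h$ has squared length $2k+1$. Isotropic smoothing therefore multiplies $h$ by a known scalar. A reply is determined by the value and gradient of $h$ at one point, and hence by the products $M_lu(b)$ and $M_l^{\mathsf T}u(a)$. Lemma 6 shows that $N/4$ such calls reveal almost nothing about the traces, even without observation noise.

After the stretch, smoothing also couples $a_i$ with $b_i$. At the origin, only the diagonal terms of (7) survive. For $y=0$ and $\sigma=1$, Appendix A shows that coordinate $w_l$ of the reply has mean

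$$\frac\mu2\,e^{-(2k+1)/4}\,(-e^\gamma\sinh\gamma)^k\operatorname{tr}M_l,\qquad \gamma=\frac{2\varepsilon+\varepsilon^2}{4(2+2\varepsilon+\varepsilon^2)}\ge\frac\varepsilon7.\tag{8}$$

Since $\operatorname{tr}M_l=\theta_l\tau$, one sufficiently precise call recovers $\theta$.

**Proposition 4 (Attaching a hidden trace).** *Let $Q$ be any family indexed by a subset of $\{\pm1\}^m$. Suppose that every protocol for $Q$ making at most $n_0$ calls has error at least $0.49$. Then $P_{\theta,W}=R_{\theta,W}\otimes Q_\theta$ satisfies*

$$T^*(P,1/4)\ge\tfrac15\min\{n_0,N/4\}.$$

*If $\sqrt B\ge K_\delta\,m^2N(12/\varepsilon)^k$, then one call samples $AP_{\theta,W}$ within TV distance $\delta$, for every $(\theta,W)$. Both conclusions survive the addition of independent standard Gaussian coordinates.*

Appendix B gives the proof. Theorem 2 follows by taking $Q$ to be a pair of distributions on the line that are nearly singular but have uniformly close normalized scores (Appendix C).

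## 4 Optimal simulation across precision regimes

The converse simulates one oracle with the other. Expand the desired reply in the difference between the two smoothing covariances. Through order $k$, each term involves derivatives in at most $k$ stretched coordinates at a time. A small grid in each of the $\binom rk$ coordinate subspaces estimates these derivatives. The estimates are multiplied by $O(\varepsilon)$, so their noise is negligible next to that of one fresh call.

**Proposition 5 (Simulation at the same precision).** *For every $k\ge1$ there is a constant $c_k$ with the following property. Let $P$ be $L$-regular, $d\ge4$, $k\le r\le d$ and $\varepsilon\le(dL)^{-c_k}$. Put*

$$\eta=(dL)^{c_k}\big(\sqrt B\,\varepsilon^{k+1}+\sqrt\varepsilon\big).$$

*If either of $P$ and $AP$ has a protocol of cost $t$ and error $\delta$, then the other has a protocol of cost at most $c_k\binom rk t$ and error at most $\delta+2\eta t$.*

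Appendix D gives the proof.

*Proof of Theorem 1.* Condition (5) forces $\varepsilon\le(dL)^{-2C_k}$. For $C_k$ large enough, Proposition 5 therefore applies, with

$$\eta\le2(dL)^{c_k-C_k}\le\frac1{32d}.$$

Apply it to protocols for $AP$ of error at most $1/8$ whose costs $t\le2d$ approach $T^*(AP,1/8)$. The additional error is at most $1/8$, which proves the upper bound. For $C_k$ large, the first inequality in (5) implies the hypothesis of Theorem 2 with $\delta=1/8$. This proves the lower bound. □

## 5 Equivalent targets with bounded range

The expensive factor in Theorem 2 uses extremely high frequencies. A polynomial separation remains when the targets are smoothed at constant variance.

**Theorem 3 (Separation for smoothed targets).** *There is an absolute constant $c>0$, and for $0<\delta\le1/8$ there is a constant $K'_\delta\ge1$, with the following property. Let $d$ be sufficiently large, $r=\lceil\sqrt d\rceil$, and $B\ge K'_\delta d^5/\varepsilon^2$. Then there is a family $P$ of laws $\nu*\mathcal N(0,I_d/2)$, each with $\mathbb E_\nu|X|^2\le d$, such that*

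$$T^*(P,1/4)\ge c\sqrt{d/\log B},\qquad T^*(AP,\delta)\le1.$$

The expensive factor is now a random code of unknown rate, following Xun & Price (2026). We mix the code with the uniform law, so that the argument applies to the true score at every query point. We also use pairwise independent codewords, so that the whole code is described by $O(d)$ bits and fits into the traces. Appendix E gives the proof.

For instance, take $\varepsilon=d^{-10}$ and $B=d^{26}$. Changing the units of $\lceil\sqrt d\rceil$ coordinates by one part in $d^{10}$ then reduces the cost from $\Omega(\sqrt{d/\log d})$ to at most one.

## 6 Related work

The closest work is Anonymous (2026), which introduces the comparison of equivalent experiments (Blackwell, 1953) under the oracle (1). Its bounds are sharp for particular scale layouts. Theorem 1 instead fixes a map near the identity and optimizes over families.

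Xun & Price (2026) prove a $\widetilde\Omega(\sqrt d)$ lower bound for $L^p$-accurate score estimates. Chen et al. (2026) and Wang & Zhang (2026) give matching upper bounds for sufficiently accurate estimates. Liu (2026) treats Gaussian targets with exact or finite-bit replies. These works study worst-case costs over classes of targets. Theorem 3 exhibits, under (1), both a cost of nearly $\sqrt d$ and a cost of one within a single equivalence class.

Several of our tools are established. Sun et al. (2019) and Meyer et al. (2021) prove matrix–vector lower bounds for trace estimation. Lemma 6 uses the rotational-invariance method found in Braverman et al. (2020). Chewi et al. (2024) derive sampling lower bounds from inverse-trace estimation. Attaching advice that only a stronger query model can reach resembles the cheat sheets of Aaronson et al. (2016). Appendix C uses the products of Riesz (1918), and the grids of Appendix D are related to those of Smolyak (1963). The new ingredient is the density (7), which turns a small change of units into a trace query.

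## 7 Conclusion

In the regular class and precision ranges of Theorem 1, the largest effect of a small rescaling depends on two integers: the number of coordinates it changes, and the number of orders of the change that the oracle resolves. The effect can be large even when the smoothed experiments nearly coincide at every scale.

We have not determined the ratio in the polynomial-width transitions between the ranges (5). Also, the one-call sampler queries a prescribed point. It therefore relies on the pointwise guarantee in (1), and we make no claim for scores that are accurate only in $L^2$.

---

Appendix A computes the replies of both oracles. Appendices B and C prove Proposition 4 and Theorem 2. Appendix D proves Proposition 5, and Appendix E proves Theorem 3.

## A Exact formulas for the two oracles

Allow a separate scale $\sigma_i$ in each coordinate, and put

$$z_i=\frac{y_i}{1+\sigma_i^2},\qquad\lambda_i^2=\frac{\sigma_i^2}{1+\sigma_i^2},\qquad F_{\boldsymbol\lambda}(z)=\mathbb EF\big((z_i+\lambda_iZ_i)_i\big).$$

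A standard Gaussian coordinate, observed as $y_i$ in noise of variance $\sigma_i^2$, has posterior law $\mathcal N(z_i,\lambda_i^2)$. Smoothing $\phi F$ therefore gives the density $F_{\boldsymbol\lambda}(z)\prod_i\phi_{1+\sigma_i^2}(y_i)$, where $\phi_v$ has variance $v$. Applying $\sigma_i\partial_{y_i}$ to its logarithm gives

$$-\sigma_iz_i+\frac{\sigma_i}{1+\sigma_i^2}\,\partial_i\log F_{\boldsymbol\lambda}(z).\tag{9}$$

For $P$, the mean reply is (9) with every $\sigma_i=\sigma$. For $AP$, write $AX+\sigma Z=A(X+\sigma A^{-1}Z)$. The mean reply at $Ay$ is then (9) with $\sigma_i=\sigma/A_{ii}$. In either case the protocol can choose $z$ freely and subtract the known first term.

Now take $F=1+h$, with $h$ from (7). The change from $(x,x')$ to $(a,b)$ is orthogonal, so $\Delta h=-(2k+1)h$. Hence

$$F_\lambda=1+e^{-(2k+1)\lambda^2/2}\,h.\tag{10}$$

For the stretched oracle at $\sigma=1$, we have $\lambda_i^2=1/2-2\gamma$ on the stretched coordinates and $\lambda_i^2=1/2$ elsewhere. Smoothing acts on trigonometric polynomials as $\exp(\Delta/4-\gamma\Delta_x)$. Since

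$$\Delta_x=\tfrac12(\Delta_a+\Delta_b)+\sum_i\partial_{a_i}\partial_{b_i},$$

it acts on $h$ as $e^{-(2k+1)/4}e^{k\gamma}\prod_i\exp(-\gamma\partial_{a_i}\partial_{b_i})$.

Consider the term of $h$ indexed by the sets $(S,S')$. If $i$ lies in exactly one of them, the $i$th operator leaves the corresponding sine unchanged, and the term vanishes at $a=b=0$. If $i$ lies in both, then

$$e^{-\gamma\partial_{a_i}\partial_{b_i}}\sin a_i\sin b_i=\cosh\gamma\,\sin a_i\sin b_i-\sinh\gamma\,\cos a_i\cos b_i.$$

It follows that

$$F_{\boldsymbol\lambda}(0,0,w)=1+\mu\,e^{-(2k+1)/4}(-e^\gamma\sinh\gamma)^k\sum_l\sin(w_l)\operatorname{tr}M_l.$$

Substituting into (9) at $z=0$ proves (8).

## B Adaptive transcripts and hidden traces

Let $\mathcal M_N(t)$ be the law of $W+(t/N)I_N$, where $W$ is an unconditioned standard Gaussian traceless matrix.

**Lemma 6 (Matrix–vector products hide the trace).** *An algorithm adaptively chooses at most $K\le N/2$ vectors $v$, and for each observes $M_lv$ and $M_l^{\mathsf T}v$ for all $l\le m$. Let $\mathsf H_t$ be its transcript law when the $M_l\sim\mathcal M_N(t_l)$ are independent. Then*

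$$D_{\rm KL}(\mathsf H_t\|\mathsf H_0)\le\frac{|t|^2}{2N}.$$

*Proof.* By Gram–Schmidt and padding, we may assume that the algorithm chooses exactly $K$ orthonormal vectors.

The law $\mathcal M_N(t_l)$ is invariant under orthogonal conjugation. Its off-diagonal entries are independent standard Gaussians, independent of the diagonal. Its first diagonal entry has law $\mathcal N(t_l/N,1-1/N)$. Given the first row and column, the remaining block has law $\mathcal M_{N-1}(t_l-(M_l)_{11})$.

Suppose that $v_1,\dots,v_i$ have been queried, and put $S_l=\sum_{j\le i}v_j^{\mathsf T}M_lv_j$. By induction, given the history, the compressions of the $M_l$ to the orthogonal complement are independent with laws $\mathcal M_{N-i}(t_l-S_l)$. The next query reveals new off-diagonal entries, whose law does not depend on $t$. It also reveals one diagonal entry of each matrix, with law

$$\mathcal N\Big(\frac{t_l-S_l}{N-i},\ 1-\frac1{N-i}\Big).$$

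At a common history, the two hypotheses have the same $S_l$. The chain rule therefore gives

$$D_{\rm KL}(\mathsf H_t\|\mathsf H_0)=\sum_{i=0}^{K-1}\frac{|t|^2}{2(N-i)(N-i-1)}=\frac{|t|^2}2\Big(\frac1{N-K}-\frac1N\Big)\le\frac{|t|^2}{2N}.\qquad\square$$

*Proof of Proposition 4.* The score of a product is the concatenation of the scores of its factors. Additional standard Gaussian coordinates can be simulated internally, so we omit them.

**Lower bound.** Take a protocol for $P$ with error at most $1/4$ and stopping time $T$. Put $n=\lfloor\min\{n_0,N/4\}\rfloor$. Stop the protocol after $n$ calls, with an arbitrary output if it has not finished, and keep only the coordinates belonging to $Q$. Let $O_\theta$ be the resulting output law, averaged over $W$. By convexity of TV,

$$\mathbb E\,\mathrm{TV}(O_\theta,Q_\theta)\le\tfrac14+\mathbb P(T>n).$$

Fix $\theta$. By (7), (9) and (10), the replies for the first factor can be computed from at most $2n\le N/2$ queries of the kind in Lemma 6. We make two changes to these matrices, while keeping the oracle for $Q_\theta$.

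First, remove the conditioning (6). Compute replies by the same formulas, returning zero if a denominator vanishes. This changes $O_\theta$ by at most $0.01$ in TV.

Second, replace the traces $\theta_l\tau$ by zero. By Lemma 6 and Pinsker's inequality, this changes the output law by at most $\sqrt{m\tau^2/(4N)}=0.01$.

The matrices are now independent of $\theta$ and can be generated internally. We have thus obtained a protocol for $Q$ with at most $n_0$ calls. Hence $0.49\le0.27+\mathbb P(T>n)$, and

$$\mathbb ET\ge0.22(n+1)\ge\tfrac15\min\{n_0,N/4\}.$$

**Upper bound.** Query $AP$ at $y=0$ and $\sigma=1$, and put $\hat\theta_l=(-1)^k\operatorname{sign}Y_{w_l}$. By (8), the mean of $(-1)^k\theta_lY_{w_l}$ is at least

$$\xi=\frac{\mu\tau}3\Big(\frac\varepsilon{12}\Big)^k=\frac{\delta}{60150\,m^{3/2}N}\Big(\frac\varepsilon{12}\Big)^k.$$

Therefore $\mathbb P(\hat\theta\ne\theta)\le me^{-B\xi^2/2}\le\delta/2$ when $K_\delta$ is large enough. Output a sample from $A(\phi\otimes Q_{\hat\theta})$, or an arbitrary point if $\hat\theta$ is not an index of $Q$. Since $\mathrm{TV}(R_{\theta,W},\phi)\le\delta/2$, the error is at most $\delta$. □

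## C An expensive binary experiment

**Lemma 7 (Distant targets with close scores).** *For every $0<\alpha\le1/4$ there are densities $Q_\pm=\phi F^\pm$ on $\mathbb R$ such that $\mathrm{TV}(Q_+,Q_-)\ge0.99$ and*

$$\lambda\,|(\log F^\pm_\lambda)'(z)|\le\alpha\qquad(z\in\mathbb R,\ 0<\lambda<1).$$

*Proof.* Put $H=\lceil24/\alpha^2\rceil$, and let $F^\theta$ be the normalization of

$$f^\theta(x)=\prod_{i=1}^H\big(1+\theta\alpha\cos(q^ix)\big).$$

We fix $\alpha$ and $H$, and let $q\to\infty$.

For $X\sim\phi$, the phases $(q^iX\bmod2\pi)_{i\le H}$ converge to independent uniform phases, since every nonconstant Fourier coefficient of their law tends to zero. The normalizing constants therefore tend to one. The Hellinger affinity of $Q_+$ and $Q_-$ tends to

$$\Big(\frac1{2\pi}\int_0^{2\pi}\sqrt{1-\alpha^2\cos^2t}\,dt\Big)^H\le(1-\alpha^2/4)^H\le e^{-6}.$$

Since TV is at least one minus the affinity, the first claim holds for large $q$.

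Given $\lambda$, choose the integer $j$ with $v=q^j\lambda\in[q^{-1/2},q^{1/2})$. Let $f_{<j}\ge2^{-H}$ be the product of the factors with $i<j$. Put $\alpha_j=\alpha$ if $1\le j\le H$, and $\alpha_j=0$ otherwise.

The function $f^\theta$ is a sum of $3^H$ exponentials, with coefficients of modulus at most one. Their frequencies are $\omega=\sum_in_iq^i$ with $n_i\in\{0,\pm1\}$, where $n_i=0$ for $i\notin[H]$. If $n_i\ne0$ for some $i>j$, then $|\lambda\omega|\ge\sqrt q/2$. Otherwise, $|\lambda\omega-n_jv|\le2/\sqrt q$. The multipliers $e^{-t^2/2}$ and $te^{-t^2/2}$ are Lipschitz and vanish at infinity. Thus, uniformly in $z$ and $\lambda$,

$$f^\theta_\lambda(z)=f_{<j}(z)\big(1+\theta\alpha_je^{-v^2/2}\cos(q^jz)\big)+o(1),$$

$$\lambda(f^\theta_\lambda)'(z)=-f_{<j}(z)\,\theta\alpha_j\,ve^{-v^2/2}\sin(q^jz)+o(1).$$

The absolute ratio is at most $\alpha e^{-1/2}/(1-\alpha)+o(1)$. This is below $\alpha$ for large $q$. □

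*Proof of Theorem 2.* Apply Lemma 7 with $\alpha=1/(100\sqrt{BN})$ and the uniform prior. By (9), the two mean replies differ by at most $2\alpha$ at every query. For a protocol with at most $N$ calls, the chain rule bounds the KL divergence between the two transcript laws by $2\alpha^2BN$. The two output laws are then within TV distance $0.01$, so the error is at least $(0.99-0.01)/2=0.49$.

Proposition 4, with $m=1$ and $n_0=N$, now gives both cost bounds in every dimension $d\ge2r+2$.

For regularity, Gaussian integration by parts gives $\lambda|\nabla h_\lambda(z)|=|\mathbb E\,Zh(z+\lambda Z)|\le\delta$. The left side of (4) is therefore at most $\delta/(1-\delta)+\alpha<1$.

Finally, every member has KL divergence at most $\delta^2+\log2<1$ from the fixed law $\phi\otimes(Q_++Q_-)/2$. This bounds the capacity. □

## D Simulation by finite differences

We prove Proposition 5. The symbol $\Xi$ denotes quantities bounded by $(dL)^{O_k(1)}$, and may change between lines. The constant $c_k$ is chosen last.

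**Reduction to one function.** Fix a query $(z,\sigma)$ in the coordinates of Appendix A. Put $\kappa=(1+\sigma^2)^{-1/2}$ and $\lambda=\sigma\kappa$. For $0\le s\le2\varepsilon$, let $\boldsymbol\lambda(s)$ equal $\lambda\sqrt{1-s}$ on the first $r$ coordinates and $\lambda$ elsewhere. Define

$$H_s(\zeta)=\frac{F_{\boldsymbol\lambda(s)}(z+\lambda\zeta)}{F_\lambda(z)}.$$

Then $\partial_sH_s=-\frac12\Delta_rH_s$, where $\Delta_r=\sum_{i\le r}\partial_i^2$.

After the known term in (9) is removed, the mean reply at $z+\lambda\zeta$ has the form

$$\kappa D\,\nabla\log H_s(\zeta).\tag{11}$$

For $P$, we have $s=0$ and $D=I$. For $AP$, we have $s=(2\varepsilon+\varepsilon^2)/((1+\varepsilon)^2+\sigma^2)\le2\varepsilon$, and $D$ is a known diagonal matrix with entries in $[(1+\varepsilon)^{-1},1+\varepsilon]$. Write $(s_0,D_0)$ for the available oracle and $(s_1,D_1)$ for the desired one.

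**Derivative bounds.** As a Gaussian convolution, $H_0$ extends to an entire function. For real vectors $p$ and $p'$, regularity gives

$$|H_0(p+ip')|\le e^{|p'|^2/2}H_0(p)\le e^{|p'|^2/2+L|p|}.$$

Let $\Pi$ be the projection onto the first $r$ coordinates. The one-dimensional identity $\mathbb E\phi(t+i\sqrt sZ)=\phi_{1-s}(t)$ and Fubini's theorem give

$$H_s(\zeta)=\mathbb EH_0(\zeta+i\sqrt s\,\Pi Z).$$

For complex $|\zeta|\le1/L$, it follows that $|H_s(\zeta)|\le e^2(1-2s)^{-r/2}\le e^3$.

By Cauchy's estimates, the spatial derivatives of order $j$ are $O_j(L^j)$ on $|\zeta|\le1/(2L)$. Together with the heat equation and $H_0(0)=1$, this gives $|H_s(\zeta)-1|=O(L|\zeta|+\varepsilon rL^2)$. Hence $H_s\ge1/2$ on a real ball of radius $c/L$, for an absolute constant $c>0$. On that ball, every derivative of $\log H_s$ in $(s,\zeta)$ of order $O_k(1)$ is bounded by $\Xi$.

**Expansion of the desired reply.** Put $g=\nabla\log H_{s_0}$. Taylor's theorem gives

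$$\nabla\log H_{s_1}(0)=g(0)+\sum_{j=1}^k\frac{(s_1-s_0)^j}{j!}\Psi_j+O(\Xi\varepsilon^{k+1}),\tag{12}$$

where $\Psi_j=\partial_s^j\nabla\log H_s(0)|_{s=s_0}$.

Write $H=H_{s_0}$. By the heat equation, $\Psi_j$ is a polynomial in the values at zero of $\Delta_r^lH/H$ and $\nabla\Delta_r^lH/H$, for $0\le l\le j$. The operator $\Delta_r^l$ is a sum of $r^l$ derivatives $\partial^\alpha$. Each has order $2l$ and involves at most $l$ of the first $r$ coordinates. Since $\nabla H=gH$, both $\partial^\alpha H/H$ and $\nabla\partial^\alpha H/H$ are polynomials in the derivatives $\partial^\beta g$ with $\beta\le\alpha$.

Consequently each $\Psi_j$ is a known polynomial in the entries of

$$\partial^\beta g(0),\qquad|\beta|\le2k,\quad\operatorname{supp}\beta\subseteq[r],\quad|\operatorname{supp}\beta|\le k.\tag{13}$$

Its degree is $O_k(1)$, and the absolute values of its coefficients sum to at most $\Xi$.

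**Estimation of the derivatives.** Put $\rho=\varepsilon^{1/(4k)}$ and $J=4k^2+2k$. For each $k$-subset $S\subseteq[r]$, query the available oracle at all $\zeta\in\rho\{0,\dots,J\}^S$, with the other coordinates zero. For $c_k$ large, these points lie in the ball above. Multiply the replies by $(\kappa D_0)^{-1}$, and differentiate their tensor-product interpolating polynomial at zero.

Interpolation reproduces the Taylor polynomial of total degree $J$. The resulting estimate of each entry in (13) therefore has bias at most $\Xi\rho^{J+1-2k}\le\Xi\varepsilon^k$. Its standard deviation is at most

$$O_k(1)\,\frac{\rho^{-2k}}{\kappa\sqrt B}=\frac{O_k(1)}{\kappa\sqrt{\varepsilon B}}.$$

Clip each estimate to the known interval $[-\Xi,\Xi]$ containing the true value. On the resulting box, the polynomials are $\Xi$-Lipschitz. Substitution thus gives estimates with

$$\mathbb E|\hat g(0)-g(0)|+\sum_{j\le k}\mathbb E|\hat\Psi_j-\Psi_j|\le\Xi\Big(\varepsilon^k+\frac1{\kappa\sqrt{\varepsilon B}}\Big).\tag{14}$$

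**The simulated reply.** Make one fresh call at $\zeta=0$, with reply $Y_0$ after removal of the known term. Return

$$Y_0+\kappa(D_1-D_0)\hat g(0)+\kappa D_1\sum_{j=1}^k\frac{(s_1-s_0)^j}{j!}\hat\Psi_j,$$

plus the known term of the desired oracle.

Given the grid replies, this vector is Gaussian with covariance $I/B$. Every estimate in it has a coefficient of size $O(\kappa\varepsilon)$. By (11), (12) and (14), the expected distance between its conditional mean and the desired mean is at most $\Xi(\varepsilon^{k+1}+\sqrt{\varepsilon/B})$. Its law is therefore within TV distance

$$\Xi\big(\sqrt B\,\varepsilon^{k+1}+\sqrt\varepsilon\big)\le\eta$$

of the desired reply, uniformly in the parameter and the query. The simulation uses $1+(J+1)^k\binom rk$ calls.

**Random stopping.** Run the given protocol on simulated replies, for at most $n=\lfloor1/\eta\rfloor$ steps. Couple it step by step with the true run, whose stopping time $T$ has mean $t$. Each active step breaks the coupling with conditional probability at most $\eta$, so the total failure probability is at most $\eta t$. Markov's inequality gives $\mathbb P(T>n)\le\eta t$. The error thus increases by at most $2\eta t$.

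The expected number of simulated steps is at most $t+n\eta t\le2t$. Applying $A$ or $A^{-1}$ to the output completes the proof. □

## E Proof for targets with bounded range

Put $n=\lfloor d/8\rfloor$, and identify $\{\pm1\}^n$ with the field of order $2^n$. Fix an enumeration $e_1,e_2,\dots$ of this field. The parameter $\theta=(j,\alpha,\beta)$ has independent uniform components, with $j\in\{1,\dots,\lfloor n/20\rfloor\}$ and $\alpha,\beta$ in the field. It is described by $m\le3n$ bits.

Given $j$, the $K=2^j$ words $x_i=\alpha e_i+\beta$, for $i\le K$, are uniform and pairwise independent. Let $U$ be uniform on the cube, and define

$$Q_\theta=\Big(\frac12U+\frac1{2K}\sum_{i\le K}\delta_{x_i}\Big)*\mathcal N(0,I_n),\qquad Q_0=U*\mathcal N(0,I_n).$$

**Lemma 8 (A hard family with a short description).** *There is an absolute constant $c\in(0,1)$ such that, for $d$ large and $B\ge d^5$, every protocol for $Q$ with at most $c\sqrt{n/\log B}$ calls has error at least $0.49$.*

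*Proof.* First suppose that $\log B\le n$, and fix a query $(y,\sigma)$. Let $\pi(x)\propto\exp(\langle y,x\rangle/(1+\sigma^2))$ be the posterior law of the sign vector under $Q_0$. Write $\bar x$ for its mean and $\ell=2^n\pi$. The mean replies for $Q_\theta$ and $Q_0$ differ by

$$\frac\sigma{1+\sigma^2}\cdot\frac V{1+K^{-1}\sum_i\ell(x_i)},\qquad V=\frac1K\sum_i\ell(x_i)(x_i-\bar x).$$

The TV distance between the two reply laws is therefore at most $\min\{1,\sqrt B|V|\}$.

The law $\pi$ is a product, and each marginal satisfies $\mathbb P(-\log\pi_i(X_i)>t)\le2e^{-t}$. Put $I=\mathbb E_\pi\log\ell$ and $\Gamma=C\sqrt{n\log B}$. For a large absolute constant $C$, Bernstein's inequality shows that the set

$$\mathcal T=\{x:|\log\ell(x)-I|\le\Gamma\}$$

has $\pi$-probability at least $1-1/B$.

Split $V=V_1+V_2$, where $V_1$ collects the words in $\mathcal T$. Given $j$, we have $\mathbb EV=0$, so

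$$|\mathbb EV_1|\le\mathbb E|V_2|\le2\sqrt n/B.$$

Pairwise independence and a union bound give, respectively,

$$\mathbb E|V_1-\mathbb EV_1|^2\le\frac{4ne^{I+\Gamma}}K,\qquad\mathbb P(V_1\ne0)\le Ke^{-I+\Gamma}.$$

Suppose that $|\log K-I|>\Gamma+2\log B$. Use the first estimate if $\log K>I$, and the second otherwise. In both cases,

$$\mathbb E\min\{1,\sqrt B|V|\}\le6\sqrt{n/B}+B^{-2}\le1/n.$$

Only $O(\sqrt{n\log B})$ values of $j$ remain. Averaged over $\theta$, the TV distance between the replies is thus $O(\sqrt{\log B/n})$ at every fixed query.

Couple the run on $Q_\theta$ with the run on $Q_0$. The queries of the latter are independent of $\theta$. Summing the preceding bound over these queries shows that, for $c$ small, the outputs differ with probability at most $1/200$. If $\log B>n$, the protocol makes no calls and the same conclusion holds.

Let $E_\theta$ be the set of points $x$ with $\langle\operatorname{sign}x,x_i\rangle\ge n/2$ for some $i\le K$. Unit Gaussian noise preserves each sign with probability greater than $0.84$. Hoeffding's inequality therefore gives $Q_\theta(E_\theta)\ge1/2-o(1)$. It also shows that an output independent of $\theta$ lies in $E_\theta$ with probability at most $2^{n/20}e^{-n/8}=o(1)$. The error is at least $1/2-1/200-o(1)\ge0.49$. □

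*Proof of Theorem 3.* Apply Proposition 4 to $Q$, with $k=1$ and $N=r=\lceil\sqrt d\rceil$. For large $d$, the construction uses $2r+m+n\le d$ coordinates, and we fill the rest with standard Gaussians. Since $m\le d$, the precision condition follows from $B\ge K'_\delta d^5/\varepsilon^2$ when $K'_\delta$ is large enough. Lemma 8 then gives both cost bounds.

It remains to check the form of the targets. Every frequency of $h$ has squared length $3$, so

$$R_{\theta,W}=\big[\phi_{1/2}\,\big(1+e^{3/2}h(2\,\cdot)\big)\big]*\mathcal N(0,I/2).$$

The bracket is nonnegative because $e^{3/2}\delta<1$. Since $h$ is odd in $w$, it is a probability density with second moment $1/2$ in each coordinate. Removing variance $1/2$ from the other factors leaves second moment $3/2$ in each code coordinate and $1/2$ in each padding coordinate. Hence $\mathbb E_\nu|X|^2=d/2+n\le d$. □
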